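# Logarithmic Distortions and the Quality of Stationary Points in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for a distortion risk measure (DRM) are known to reach stationary points. We ask how the value of such a point depends on the distortion function. We work in episodic Markov decision processes with non-negative rewards and mixing transitions. For the logarithmic and square-root distortions, every stationary point is within a factor of the optimum that depends only on the mixing constants. For the dual-power and exponential distortions with parameter $\lambda$, the worst factor has order $\log\lambda/\log\log\lambda$. Mixing a fraction $\varepsilon$ of logarithmic distortions into any smooth concave distortion caps the factor at order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and this order is optimal among concave perturbations of that size. We also determine which smooth DRMs are submodular over sums of independent rewards.

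## 1 Introduction

A DRM scores a policy by the mean of its return after the tail probabilities have been passed through a distortion function $g$. Vijayan and Prashanth [1] gave policy gradient algorithms that maximize a DRM in an episodic Markov decision process (MDP), and proved convergence to an approximate stationary point. They listed five families of concave distortions. Their analysis sees $g$ only through bounds on $g'$ and $g''$, so it treats the five families alike. In their experiment, however, the logarithmic family produced the best policy.

This raises a question: *do some distortion functions have better stationary points than others?* For the expected return, a mixing condition makes every stationary tabular policy optimal. For a DRM this fails even when the stages of an episode are independent. We therefore study the worst ratio between the optimal DRM and the DRM at a stationary point.

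We determine the order of this ratio in the distortion parameter for all five families (Table 1). It stays bounded for three of them and diverges for the other two. The logarithmic family has a special role: a small admixture of it improves the landscape of every smooth concave distortion, at the best possible rate. Consequently, a projected version of the on-policy algorithm in [1] approximates the global optimum of any such DRM. The approximation factor depends only on the mixing constants, and not otherwise on the horizon, the numbers of states and actions, or $g$.

*Related work.* In [2], a Newton method reaches second-order stationary points of a DRM. Further gradient estimators are developed in [3, 4, 5]. Global guarantees are available for the expected return [6, 7] and for concave functions of the occupancy measure [8]. In [9], the authors show that stationary points of a Markov coherent risk can be suboptimal, and they bound the loss. In [10], history-dependent policies are shown to beat Markov policies for the max@$k$ objective, which is the dual-power DRM. Outside reinforcement learning, submodularity gives a factor of two at local optima [11, 12], and searching on a modified objective is known as non-oblivious local search [13].

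Our results relate to these works as follows.

(i) The stationarity guarantees of [1, 2] do not bound the value of the policy found. Our bad examples are local maxima, so escaping saddle points does not avoid them.

(ii) A DRM of the whole return is neither a function of the occupancy measure nor a nested risk, so [6–9] do not apply.

(iii) In contrast to [10], we compare with the best Markov policy. The loss we study comes from local search.

(iv) The factor-two argument of [11, 12] does not explain our bound. We show that only the quadratic distortions in Table 1 are submodular over independent sums. This notion differs from the lattice submodularity studied in [14].

(v) We borrow regeneration coins from [15]. The split into small and large summands, and the order $\log x/\log\log x$, are familiar from Rosenthal's inequality [16]. The series in Lemma 3 appears in [17], and the convexity used in Appendix A is that of $\Phi$-entropies [18]. The main new estimate is Lemma 4.

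Section 2 sets up the problem, and Section 3 gives the regularized distortion and the algorithm. Section 4 states the results. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Distortion risk measure (DRM)

By a *distortion* we mean a concave, non-decreasing function $h$ on $[0,1]$ with $h(0)=0$, $h(1)=1$ and $h'(0)<\infty$. At a kink, $h'$ is the left derivative. For a bounded r.v. $X\ge0$,
$$\rho_h(X)=\int_0^\infty h(\mathbb P(X>y))\,dy .$$
As in [1], we maximize this quantity, so a concave $h$ emphasizes high returns. The distortion $g$ of interest is smooth:

**(A1)** $g$ is twice continuously differentiable on $[0,1]$.

**Table 1.** The families of [1], and their worst ratio at a stationary point for fixed mixing constants. Orders are as $\lambda$ grows.

| Family | $g(s)$ | Worst ratio |
|---|---|---|
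| Dual-power, $\lambda\ge2$ | $1-(1-s)^\lambda$ | $\Theta(\log\lambda/\log\log\lambda)$ |
| Exponential | $(1-e^{-\lambda s})/(1-e^{-\lambda})$ | $\Theta(\log\lambda/\log\log\lambda)$ |
| Quadratic, $0\le\lambda\le1$ | $(1+\lambda)s-\lambda s^2$ | $\Theta(1)$ |
| Square-root | $(\sqrt{1+\lambda s}-1)/(\sqrt{1+\lambda}-1)$ | $\Theta(1)$ |
| Logarithmic | $\log(1+\lambda s)/\log(1+\lambda)$ | $\Theta(1)$ |

We recall the dual description of a DRM. For finitely supported $X$, let $\xi_X$ equal $[h(\mathbb P(X\ge x))-h(\mathbb P(X>x))]/\mathbb P(X=x)$ on $\{X=x\}$. Then $0\le\xi_X\le h'(0)$ and $\mathbb E\xi_X=1$. Concavity gives $\mathbb E[\xi_X\mathbf 1_E]\le h(\mathbb P(E))$ for every event $E$. Hence
$$\rho_h(X)=\mathbb E[\xi_XX],\qquad \rho_h(Y)\ge\mathbb E[\xi_XY]\quad\text{for all }Y\ge0. \tag{1}$$
It follows that $\rho_h$ is subadditive and that $\rho_h(X)\le h'(0)\mathbb EX$. By Jensen's inequality,
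$$\omega\,\rho_h(X)\le\log h'(0)+\log\mathbb Ee^{\omega X}\qquad(\omega>0). \tag{2}$$

### 2.2 DRM-sensitive MDP

The state space $\mathscr S$ and action space $\mathscr A$ are finite, and $S_0$ has a fixed law. At stage $t\in\{0,\dots,T-1\}$, the reward $X_t$ and the next state are drawn independently from $r_t(\cdot\mid S_t,A_t)$ and $p_t(\cdot\mid S_t,A_t)$. Rewards take finitely many values in $[0,\infty)$, and any discount factor is absorbed into $r_t$. The return is $R=\sum_tX_t\le M_r$.

Let $\Theta$ be the product of one action simplex for each pair $(t,s)$. Fix an exploration rate $\eta\in[0,1/2]$. The policy $\pi_\theta$, $\theta\in\Theta$, plays $a$ at $(t,s)$ with probability $(1-\eta)\theta_{t,s,a}+\eta/|\mathscr A|$. We write $\rho_h(\theta)$ for the DRM of its return. The benchmark $\rho_g^*$ is the maximum over all Markov policies, without forced exploration.

We assume a mixing time $\ell\in\mathbb N$ and a mismatch constant $\kappa\ge1$.

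**(A2)** There are measures $\nu_t$ on $\mathscr S$ such that, for every Markov policy $\pi$ and all $t,s,a,s'$,
$$\nu_t(s')\le\mathbb P^\pi(S_t=s'\mid S_{t-\ell}=s,\,A_{t-\ell}=a)\le\kappa\,\nu_t(s').$$
For $t<\ell$, the conditioning is omitted.

For example, (A2) holds with $\ell=1$ if the rows of each $p_t$ are entrywise within a factor $\kappa$ of one another. It holds with $\ell=T$ if the state marginals of any two policies are within a factor $\kappa$. The case $\ell=\kappa=1$ is that of independent stages.

## 3 DRM policy gradient algorithm

### 3.1 DRM policy gradient

Let $\bar F(y)=\mathbb P(R>y)$ under $\pi_\theta$. Given $\vartheta\in\Theta$, let $\bar F^t$ be the same tail when only stage $t$ of $\theta$ is replaced by stage $t$ of $\vartheta$. The law of an episode is affine in each stage's parameters. For $h$ satisfying (A1), the chain rule therefore gives the following form of [1, Theorem 1]:
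$$\langle\nabla\rho_h(\theta),\vartheta-\theta\rangle=\sum_t\int_0^\infty h'(\bar F(y))\,[\bar F^t(y)-\bar F(y)]\,dy. \tag{3}$$

### 3.2 Logarithmic regularization

Define
$$\psi_\lambda(s)=\frac{\log(1+\lambda s)}{\log(1+\lambda)},\qquad \psi_0(s)=s,\qquad c_\alpha(s)=\min\{s/\alpha,1\}.$$
The probability measure $\mu(d\alpha)=-\alpha g''(\alpha)\,d\alpha+g'(1)\delta_1(d\alpha)$ gives the usual CVaR decomposition $g=\int c_\alpha\,\mu(d\alpha)$, with $g'=\int c_\alpha'\,\mu(d\alpha)$. We replace each component by a logarithmic one. For $\varepsilon\in[0,1/2]$, set
$$\tilde g=\int\psi_{\lambda(\alpha)}\,\mu(d\alpha),\qquad \lambda(\alpha)=\alpha^{-1/2}-1,\qquad g_\varepsilon=(1-\varepsilon)g+\varepsilon\tilde g .$$
Since $\psi_\lambda'(0)\le1+\lambda$, we have $\psi_{\lambda(\alpha)}\le c_\alpha$. Thus
$$\tilde g\le g,\qquad(1-\varepsilon)g\le g_\varepsilon\le g. \tag{4}$$
Also $|\psi_{\lambda(\alpha)}''|\le1/\alpha$ and $\int\alpha^{-1}\mu(d\alpha)=g'(0)$. So $|\tilde g''|\le g'(0)$, and $g_\varepsilon$ satisfies (A1).

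### 3.3 DRM optimization

Let $\eta>0$, and let $h$ satisfy (A1). Given $m$ episodes with returns $R_i$, empirical CDF $G^m$ and summed scores $\nabla l_i$, the estimator of [1] is
$$\widehat\nabla\rho_h(\theta)=-\frac1m\sum_{i=1}^m\nabla l_i\int_{R_i}^{M_r}h'(1-G^m(y))\,dy .$$
On $\Theta$, the gradient and Hessian of a log action probability have norms at most $M_d=|\mathscr A|/\eta$ and $M_d^2$. Put $M=h'(0)+\max|h''|$. Lemmas 2 and 4 of [1] show that $\nabla\rho_h$ is $\beta$-Lipschitz and that the mean squared error is at most $\sigma^2/m$, where
$$\beta=4M_rT^2M_d^2M,\qquad\sigma^2=32e^2M_r^2T^2M_d^2M^2 .$$
Their proofs use the score bounds only along a segment or at a point, so they apply on the convex set $\Theta$.

**Algorithm 1.**

1. Input a distortion $h$, an iteration count $N$, and $\theta_0\in\Theta$.
2. For $k=0,\dots,N-1$, run $m=N$ episodes of $\pi_{\theta_k}$ and set $\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+\widehat\nabla\rho_h(\theta_k)/(2\beta)\big)$.
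3. Output $\bar\theta$, drawn uniformly from $\theta_0,\dots,\theta_{N-1}$.

## 4 Main results

**Definition 1 (stationarity gap).** Let $\mathcal G_h(\theta)=\max_{\vartheta\in\Theta}\langle\nabla\rho_h(\theta),\vartheta-\theta\rangle$. The point $\theta$ is stationary for $h$ if $\mathcal G_h(\theta)=0$.

Below, $C$ and $c$ are positive absolute constants, which we have not optimized. Let $K(Q)$ be the least integer $K\ge2$ with $K!\ge Q$. Then $K(Q)\sim\log Q/\log\log Q$.

**Theorem 1 (logarithmic-type distortions).** Assume (A1)–(A2), and suppose that $sg'(s)$ is non-decreasing. Then every $\theta\in\Theta$ satisfies
$$\rho_g^*\le C\left(\ell\kappa^2\rho_g(\theta)+\kappa\,\mathcal G_g(\theta)\right).$$

The logarithmic and square-root distortions meet this condition for every $\lambda$. The next theorem covers every $g$, and $\varepsilon=0$ is the unregularized case.

**Theorem 2 (general distortions).** Assume (A1)–(A2). Let $\varepsilon\in[0,1/2]$ and $Q=\min\{g'(0),1/\varepsilon\}$. Then every $\theta\in\Theta$ satisfies
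$$\rho_g^*\le C\,K(Q)\left(\ell\kappa^2\rho_g(\theta)+\kappa\,\mathcal G_{g_\varepsilon}(\theta)\right).$$

Neither the factor $K(Q)$ nor the linear dependence on $\ell$ can be improved.

**Theorem 3 (lower bounds).** Let $\eta=0$.

(a) Let $g$ be dual-power or exponential with $\lambda\ge2$. Let $\varepsilon\in[0,1/2]$ and $Q=\min\{\lambda,1/\varepsilon\}$. Let $h$ be any distortion satisfying (A1) and $(1-\varepsilon)g\le h\le g$. There are an MDP with $\ell=\kappa=1$ and a local maximum $\theta$ of $\rho_h$ such that $\rho_g^*\ge cK(Q)\rho_g(\theta)>0$.

(b) Let $\ell\ge2$ and $g=\psi_\lambda$ with $\lambda\ge\ell^2$. There are an MDP satisfying (A2) with this $\ell$ and $\kappa=1$, and a local maximum $\theta$ of $\rho_g$, such that $\rho_g^*\ge(\ell/8)\rho_g(\theta)>0$.

Theorems 1–3 give Table 1, since the quadratic family has $g'(0)\le2$. They also give a global guarantee for the algorithm.

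**Corollary 1.** Assume (A1)–(A2) and $\eta>0$. Algorithm 1 with $h=g_{1/2}$ satisfies
$$\rho_g^*\le C\left(\ell\kappa^2\,\mathbb E\rho_g(\bar\theta)+\kappa\,\frac{M_r+3\beta T|\mathscr S|+\sigma^2/\beta}{\sqrt N}\right).$$
If $sg'(s)$ is non-decreasing, the same holds with $h=g$.

Finally, call $\rho_g$ *submodular* if, for all independent, bounded, non-negative $X,Y,Z$,
$$\rho_g(Z+Y+X)-\rho_g(Z+Y)\le\rho_g(Z+X)-\rho_g(Z).$$

**Theorem 4 (submodular DRMs).** Assume (A1) and $g''<0$ on $(0,1)$. Then $\rho_g$ is submodular if and only if $-1/g''$ is concave on $(0,1)$. In that case, $\rho_g^*\le2\rho_g(\theta)+\mathcal G_g(\theta)$ whenever $\ell=\kappa=1$ and $\eta=0$.

In Table 1, only the quadratic family, which includes the dual-power function with $\lambda=2$, passes this test. Theorem 4 is proved in Appendix A.

## 5 Proofs of the upper bounds

Fix $\theta$ and a Markov policy $\pi^*$ attaining $\rho_g^*$. Let $R$ and $\bar F$ refer to $\pi_\theta$, and let $Y_0,\dots,Y_{T-1}$ be the rewards under $\pi^*$. We use (3) with $\vartheta=\pi^*$.

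Stationarity limits the gain from imitating $\pi^*$ at a single stage. We turn these one-stage limits into a bound on the upper tail of $\sum_tY_t$. The first lemma separates one stage from the rest of the episode.

**Lemma 1.** There are r.v.s $0\le Z_t\le R$ and $V_t\ge0$, with $V_t$ independent of $Z_t$, such that:

(a) $\mathbb E[\sum_t(R-Z_t)\mid R]\le(\ell\kappa+\ell-1)R$;

(b) $\bar F^t(y)\ge\mathbb P(Z_t+V_t>y)$ for all $y$;

(c) $\mathbb E[f(Y_t)\mid Y_0,\dots,Y_{t-\ell}]\le2\kappa\,\mathbb Ef(V_t)$ for all $f\ge0$ with $f(0)=0$.

**Proof.** Under any Markov policy $\pi$, attach a coin $B_u$ to each stage $u$. Given the episode, the coins are independent, with success probabilities
$$\nu_u(S_u)\big/\mathbb P^\pi(S_u\mid S_{u-\ell},A_{u-\ell})\in[1/\kappa,1].$$
Let $\mathcal H_u$ be generated by the states, actions, rewards and coins of stages up to $u$. It is trivial for $u<0$. Then
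$$\mathbb P(B_u=1,\,S_u=s\mid\mathcal H_{u-\ell})=\nu_u(s). \tag{5}$$
Let $\tau_t$ be the first stage in $\{t+\ell,t+2\ell,\dots\}$ whose coin succeeds, or $T$ if there is none. Set
$$Z_t=\sum_{u\le t-\ell}X_u+\sum_{u\ge\tau_t}X_u .$$
The first sum is $\mathcal H_{t-\ell}$-measurable. By (5), $B_tX_t$ is independent of $\mathcal H_{t-\ell}$. By repeated use of (5), the pair $(\tau_t,S_{\tau_t})$ on $\{\tau_t<T\}$ has a conditional law given $\mathcal H_t$ that is determined by the $\nu_u$ alone. The second sum is therefore independent of $\mathcal H_t$. Hence $Z_t$ is independent of $B_tX_t$, and its law does not depend on the decision rule at stage $t$.

Take $Z_t$ under $\pi_\theta$. Let $V_t$ be an independent r.v. with the law of $B_tX_t$ under the policy that defines $\bar F^t$. Under that policy the return is at least $Z_t+B_tX_t$, which proves (b).

On $(0,\infty)$, the law of $V_t$ is at least $\frac12\sum_{s,a}\nu_t(s)\pi_t^*(a\mid s)r_t(\cdot\mid s,a)$, because $\eta\le1/2$. The upper bound in (A2) now gives (c).

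For (a), note that $X_u$ appears in $R-Z_t$ exactly when $t-\ell<u<\tau_t$. At most $\ell-1$ indices $t>u$ qualify. Given the episode, an index $t\le u$ qualifies with probability at most $(1-1/\kappa)^{\lfloor(u-t)/\ell\rfloor}$. These probabilities sum to at most $\ell\kappa$. ∎

For a distortion $h$ and a residue class $I$ of stages modulo $\ell$, define
$$d_t(h)=\int_0^\infty h'(\bar F(y))\,\mathbb P(Z_t\le y<Z_t+V_t)\,dy,\qquad e_t(h)=\rho_h(R)-\rho_h(Z_t),$$
$$\Gamma_I(h)=\rho_h(R)+2\kappa\sum_{t\in I}\big(d_t(h)+e_t(h)\big).$$
These quantities are non-negative, linear in $h$, and monotone in $h'$.

**Lemma 2.** For every distortion $h$,
$$\sum_te_t(h)\le(\ell\kappa+\ell-1)\rho_h(R),\qquad\mathbb EV_t\le d_t(h)+e_t(h).$$
If $h$ also satisfies (A1), then
$$\sum_I\Gamma_I(h)\le9\ell\kappa^2\rho_h(R)+2\kappa\,\mathcal G_h(\theta). \tag{6}$$

**Proof.** By (1), $e_t\le\mathbb E[\xi_R(R-Z_t)]$. The first claim follows from Lemma 1(a).

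Applying (1) with $\xi_{Z_t}$ gives $\rho_h(Z_t+V_t)\ge\rho_h(Z_t)+\mathbb EV_t$. Concavity and $Z_t\le R$ give
$$\rho_h(Z_t+V_t)-\rho_h(R)\le\int h'(\bar F)\,[\mathbb P(Z_t+V_t>y)-\bar F]\,dy\le d_t .$$
This proves the second claim.

By Lemma 1(b), the $t$-th term of (3) is at least
$$d_t-\int h'(\bar F)\,[\bar F-\mathbb P(Z_t>y)]\,dy\ \ge\ d_t-e_t,$$
again by concavity. Thus $\sum_td_t\le\mathcal G_h+\sum_te_t$. Together with $\sum_te_t\le2\ell\kappa\rho_h(R)$, this gives (6). ∎

Write $Y_I=\sum_{t\in I}Y_t$. Subadditivity gives $\rho_g^*\le\sum_I\rho_g(Y_I)$, so we fix $I$ and write $\Gamma=\Gamma_I$. Until we sum over the classes, sums over $t$ range over $I$.

Let $D=2\kappa\sum_t\mathbb EV_t$. By Lemma 2, $D\le\Gamma(h)$ for every distortion $h$. We may assume $D>0$, since otherwise $Y_I=0$. For functions $f_t\ge0$ with $f_t(0)=0$, Lemma 1(c) and Bernoulli's inequality give
$$\log\mathbb Ee^{\sum_tf_t(Y_t)}\le2\kappa\sum_t\log\mathbb Ee^{f_t(V_t)}\le2\kappa\sum_t\mathbb E\big[e^{f_t(V_t)}-1\big]. \tag{7}$$

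We split $Y_I$ into $\sum_t(Y_t\wedge b)$ and $\sum_t(Y_t-b)^+$. The next lemma bounds the second part.

**Lemma 3.** Let $b\ge2\Gamma(h)$. Then $\rho_h(\sum_t(Y_t-b)^+)\le k\,\Gamma(h)$, where $k=2$ if $h$ is $\psi_\lambda$ or $c_\alpha$, and $k=K(h'(0))+1$ for any distortion $h$.

**Proof.** Let $\Lambda(y)=2\kappa\sum_t\mathbb P(V_t>y)$. By monotonicity and concavity,
$$h(\Lambda\wedge1)\le h\big(\bar F+(1-\bar F)(\Lambda\wedge1)\big)\le h(\bar F)+h'(\bar F)(1-\bar F)\Lambda .$$
Also $(1-\bar F(y))\mathbb P(V_t>y)\le\mathbb P(Z_t\le y<Z_t+V_t)$. Hence $\int_0^\infty h(\Lambda\wedge1)\,dy\le\Gamma(h)$. As $\Lambda$ is non-increasing, we get $\Lambda(y)<1$ and $h(\Lambda(y))\le1/2$ for $y\ge b$.

By Lemma 1(c) and a union bound, the $j$-th largest $Y_t$ exceeds $y$ with probability at most $\Lambda(y)^j/j!$. Subadditivity over these order statistics yields
$$\rho_h\Big(\sum_t(Y_t-b)^+\Big)\le\int_b^\infty\sum_{j\ge1}h\big(\Lambda(y)^j/j!\big)\,dy .$$
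It remains to show $\sum_jh(s^j/j!)\le k\,h(s)$ whenever $h(s)\le1/2$. Such an $s$ is at most $1/2$.

- For $c_\alpha$, every argument lies in the linear range, and $e^s-1\le2s$.
- For $\psi_\lambda$ with $\lambda>0$, we have $s\le1/(1+\sqrt{1+\lambda})$, so $\lambda s^2\le1$. Therefore $\sum_{j\ge2}\lambda s^j/j!\le0.6\min\{1,\lambda s\}\le\log(1+\lambda s)$.
- In general, put $K=K(h'(0))$. Each of the first $K-1$ terms is at most $h(s)$. The others sum to at most $2h'(0)s/K!\le2h(s)$. ∎

For a general distortion, Lemma 2 controls the mean of $V_t$. A logarithmic distortion controls an exponential moment, and at the scale that (2) requires.

**Lemma 4.** Let $h=\psi_\lambda$ with $\lambda>0$, let $L=\log(1+\lambda)$, and let $b>0$ satisfy $b\ge2\rho_h(R)$. Then
$$\mathbb E\exp\Big(\frac L{4b}(V_t\wedge b)\Big)\le e^{Le_t(h)/b}\Big(1+\frac{L\,d_t(h)}b\Big).$$

**Proof.** Put $G(y)=h(\bar F(y))$ and $G_t(y)=h(\mathbb P(Z_t>y))$, so that $G_t=1$ on $(-\infty,0)$. By independence and the form of $h$,
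$$1+\lambda\,\mathbb P(Z_t+V_t>y)=\mathbb Ee^{LG_t(y-V_t)},\qquad h'(\bar F(y))=\frac\lambda Le^{-LG(y)} .$$
Let $w(y)=e^{-y/b}/b$, a probability density on $[0,\infty)$. Using $w\le1/b$ and then $G_t\le G$, we obtain
$$\frac{Ld_t}b\ge\int_0^\infty w(y)\,e^{-LG(y)}\big[\mathbb Ee^{LG_t(y-V_t)}-e^{LG_t(y)}\big]dy\ge\mathbb E\int_0^\infty w(y)\,e^{L[G_t(y-V_t)-G(y)]}dy-1 .$$
We apply Jensen's inequality to the integral against $w$. For $v\ge0$,
$$\int_0^\infty w(y)[G_t(y-v)-G(y)]\,dy=(1-e^{-v/b})\int_0^\infty w\,(1-G_t)-\int_0^\infty w\,(G-G_t).$$
The first integral on the right is at least $1-\rho_h(Z_t)/b\ge1/2$. The second is at most $e_t/b$. Finally, $1-e^{-v/b}\ge(v\wedge b)/(2b)$, and the claim follows. ∎

**Proof (Theorem 1).** First let $h=\psi_\lambda$ and $b=2\Gamma(h)$, and put $\omega=L/(4b)$. Lemma 4 and (7) give
$$\log\mathbb Ee^{\omega\sum_t(Y_t\wedge b)}\le\frac{2\kappa L}b\sum_t(e_t+d_t)\le\frac L2 .$$
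Since $\log h'(0)\le L$, inequality (2) gives $\rho_h(\sum_t(Y_t\wedge b))\le6b$. With Lemma 3,
$$\rho_{\psi_\lambda}(Y_I)\le14\,\Gamma(\psi_\lambda). \tag{8}$$

Now let $\phi(s)=sg'(s)$. It is non-decreasing and $\phi(s)/s$ is non-increasing. So $\bar\phi(s)=\inf_{0<a\le1}\phi(a)(1+s/a)$ satisfies $\phi\le\bar\phi\le2\phi$. The function $\bar\phi$ is concave, non-decreasing and $O(s)$ at zero. Hence $\bar\phi(s)=\int_{(0,1]}(s\wedge a)\,\chi(da)$ on $[0,1]$ for a finite measure $\chi$. Define
$$\hat h(s)=\frac12\int a\log(1+s/a)\,\chi(da).$$
Since $(s\wedge a)/2\le sa/(s+a)\le s\wedge a$, we have $g'/4\le\hat h'\le g'$. The function $\hat h$ is a non-negative combination of logarithmic distortions, so (8) extends to it by linearity. Thus
$$\rho_g(Y_I)\le4\rho_{\hat h}(Y_I)\le56\,\Gamma(\hat h)\le56\,\Gamma(g).$$
Summing over $I$ and applying (6) proves the theorem. ∎

**Proof (Theorem 2).** Write $K=K(Q)$.

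*Case 1: $Q=g'(0)$.* Let $h=g_\varepsilon$, $b=2\Gamma(h)$ and $\omega=(\log K)/b$. On $[0,b]$ we have $e^{\omega x}-1\le(K-1)x/b$. So (7) gives
$$\log\mathbb Ee^{\omega\sum_t(Y_t\wedge b)}\le KD/b\le K/2 .$$
By (4), $\log h'(0)\le\log K!\le K\log K$. Then (2) gives $\rho_h(\sum_t(Y_t\wedge b))\le2Kb$. With Lemma 3 and $g\le2h$, we get $\rho_g(Y_I)\le12K\,\Gamma(h)$. Now sum over $I$ and apply (6) and (4).

*Case 2: $Q=1/\varepsilon$.* We need the inequality
$$e^{v/K}-1\le v+\varepsilon(e^v-1)\qquad(v\ge0). \tag{9}$$
For $v\le K\log K$, convexity bounds the left side by $v(K-1)/(K\log K)\le v$. For larger $v$, the left side is at most $e^{-v(1-1/K)}(e^v-1)\le K^{1-K}(e^v-1)$, and $K^{K-1}\ge K!\ge1/\varepsilon$.

Fix $\alpha\in(0,1)$, and let $h=\psi_{\lambda(\alpha)}$, so that $L=\frac12\log(1/\alpha)$. Define
$$b=b_\alpha=2\Gamma(c_\alpha)+D+2\kappa\sum_t\big(e_t(h)+\varepsilon d_t(h)\big).$$
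Since $h\le c_\alpha$, Lemma 4 applies with this $b$. Put
$$\omega=\frac L{4b},\qquad a_t=\frac{Le_t(h)}b,\qquad f_t(y)=\big(\omega(y\wedge b)-a_t\big)^+ .$$
For $a\ge0$ and $x\ge-a$ we have $e^{x^+}-1\le e^x-e^{-a}$. Lemma 4 therefore gives
$$\mathbb E\big[e^{f_t(V_t)}-1\big]\le1+\frac{Ld_t(h)}b-e^{-a_t}\le\frac Lb\big(d_t(h)+e_t(h)\big).$$
By the choice of $b$,
$$2\kappa\varepsilon\sum_t\mathbb E\big[e^{f_t(V_t)}-1\big]\le L,\qquad2\kappa\sum_t\mathbb Ef_t(V_t)\le\omega D\le\frac L4,\qquad\sum_ta_t\le L .$$
Inequalities (7) and (9) now give $\log\mathbb E\exp(\sum_tf_t(Y_t)/K)\le5L/4$. As $\log c_\alpha'(0)=2L$, inequality (2) gives $\rho_{c_\alpha}(\sum_tf_t(Y_t))\le13KL/4$. Since $\omega(y\wedge b)\le a_t+f_t(y)$,
$$\rho_{c_\alpha}\Big(\sum_t(Y_t\wedge b)\Big)\le(4+13K)\,b .$$
By Lemma 3, the remaining part of $Y_I$ contributes at most $2\Gamma(c_\alpha)\le b$. Hence $\rho_{c_\alpha}(Y_I)\le16Kb_\alpha$. This also holds for $\alpha=1$, because $\mathbb EY_I\le D$.

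We integrate against $\mu$. Using $2\Gamma(g)+\varepsilon\Gamma(\tilde g)\le4\Gamma(g_\varepsilon)$ and $D\le\Gamma(g_\varepsilon)$, we obtain
$$\rho_g(Y_I)\le16K\Big(5\,\Gamma(g_\varepsilon)+2\kappa\sum_{t\in I}e_t(\tilde g)\Big).$$
Now sum over $I$. The first term is bounded by (6) and (4). By Lemma 2 and $\tilde g\le g$, the second term in parentheses sums to at most $4\ell\kappa^2\rho_g(R)$. ∎

**Proof (Corollary 1).** Let $E_k$ be the error of the gradient estimate at $\theta_k$. The step $z=\theta_{k+1}-\theta_k$ maximizes $\langle\widehat\nabla\rho_h(\theta_k),z\rangle-\beta\|z\|^2$ over feasible steps. By smoothness and Young's inequality, $\rho_h(\theta_{k+1})-\rho_h(\theta_k)$ is at least this maximum minus $\|E_k\|^2/(2\beta)$.

Compare with the step $(\vartheta-\theta_k)/\sqrt N$, where $\vartheta$ attains $\mathcal G_h(\theta_k)$. The squared diameter of $\Theta$ is at most $2T|\mathscr S|$. A second use of Young's inequality gives
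$$\rho_h(\theta_{k+1})-\rho_h(\theta_k)\ge\frac{\mathcal G_h(\theta_k)}{\sqrt N}-\frac{3\beta T|\mathscr S|}N-\frac{\|E_k\|^2}\beta .$$
Summing over $k$ yields $\sqrt N\,\mathbb E\mathcal G_h(\bar\theta)\le M_r+3\beta T|\mathscr S|+\sigma^2/\beta$. Now apply Theorem 2 with $\varepsilon=1/2$, where $K(Q)=2$, or apply Theorem 1. ∎

## 6 Poor local maxima

In both examples, actions do not affect states. Let $h$ be the distortion being optimized, and let $R_{-t}=R-X_t$. The *marginal value* of a reward $X$ at stage $t$ is
$$\mathbb E\int_{R_{-t}}^{R_{-t}+X}h'(\bar F(y))\,dy .$$
By (3), the derivative of $\rho_h$ for a switch of action is the new marginal value minus the old one. A deterministic policy is a local maximum if this derivative is negative wherever the actions differ.

A *jackpot of mean $v$* pays $B$ with probability $v/B$, and zero otherwise. Suppose that $R$ is a fixed bounded r.v. $Z$ plus a fixed number of jackpots. As $B\to\infty$, we have $\mathbb P(R\ne Z)\to0$, so $\bar F$ converges uniformly to the tail of $Z$. Since $h'$ is continuous, the marginal value of a jackpot tends to $vh'(0)$. The marginal value of a fixed bounded reward $X$, put in place of that jackpot, tends to $\mathbb E\int_Z^{Z+X}h'(\mathbb P(Z>y))\,dy$.

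**Proof (Theorem 3(a)).** We may assume that $Q$ exceeds an absolute constant, since otherwise an MDP with constant reward suffices. Both families satisfy $g(s)\ge1-e^{-\lambda s}$ and $g'(0)\le2\lambda$. Also $g'(0)/2\le h'(0)\le g'(0)$. Set
$$q=\frac{2\log Q}\lambda,\qquad J=\Big\lceil\frac{\log\lambda}{\log Q}\Big\rceil,\qquad s_j=q^{j/J}\quad(0\le j\le J).$$
Then $h(q/2)\ge(1-\varepsilon)(1-1/Q)\ge1-2/Q$. For large $Q$ we have $\sqrt\lambda\le1/q\le\lambda$ and $J\le2\log\lambda/\log Q$. Hence $2\le s_{j-1}/s_j\le Q$.

The MDP has a single state. Stage $0$ pays $Z\in\{0,\dots,J\}$ under either action, with $\mathbb P(Z\ge j)=s_j$. The limiting marginal value of a sure unit reward is
$$u=\sum_{j=1}^Jh'(s_j)(s_{j-1}-s_j)+h'(0)\,q .$$
Concavity gives $s_jh'(s_j)\le2[h(s_j)-h(s_j/2)]$. The intervals $(s_j/2,s_j)$ are disjoint subsets of $(q/2,1)$. Therefore
$$u\le2Q\,[1-h(q/2)]+4\log Q\le4+4\log Q\le5\log Q .$$

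Let $k=\lfloor\log Q/(4\log\log Q)\rfloor$, $n=kJ$ and $p=1/(k\log Q)$. Each of $n$ further stages offers two actions. One pays $1$ with probability $p$, and zero otherwise. The other is a jackpot of mean $v=6p\log Q/h'(0)$.

Let $\theta$ always choose the jackpot. The limiting marginal value of the first action is at most $5p\log Q$, and that of the jackpot is $6p\log Q$. So $\theta$ is a local maximum of $\rho_h$ for large $B$. By subadditivity,
$$\rho_g(\theta)\le J+g'(0)\,nv\le13J .$$

The policy that always chooses the first action earns at least $n$ with probability at least $p^n$. Moreover,
$$\log(1/p^n)\le2kJ\log\log Q\le\tfrac12J\log Q\le\log\lambda .$$
Thus $\rho_g^*\ge n\,g(1/\lambda)\ge(1-1/e)kJ$. The ratio is at least $k/21\ge cK(Q)$. ∎

**Proof (Theorem 3(b)).** Take $T=\ell$. The initial state is $1$ with probability $1/\ell$ and $0$ otherwise, and it never changes. Then (A2) holds with $\kappa=1$. State $0$ pays $1$ at stage $0$ and nothing afterwards, under either action. At every stage, state $1$ offers a sure reward of $1$ or a jackpot of mean $3/g'(0)$.

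Let $\theta$ always choose the jackpot. Conditional on state $1$, the limiting marginal value of the sure reward is $g'(1-1/\ell)\le2$, and that of the jackpot is $3$. So $\theta$ is a local maximum for large $B$. The expected jackpot total is $3/g'(0)$, which gives $\rho_g(\theta)\le1+3=4$.

Always choosing the sure reward gives a DRM of at least $\ell\,g(1/\ell)$. For $\lambda\ge\ell^2$ we have $g(1/\ell)\ge\log(1+\sqrt\lambda)/\log(1+\lambda)\ge1/2$. ∎

## 7 Conclusions and future work

The distortion function determines how poor a stationary point of the DRM can be. Logarithmic distortions keep the loss bounded for every value of their parameter. Mixing them into another concave distortion gives the optimal trade-off between the change in the objective and the quality of its stationary points.

Our results need tabular policies, non-negative rewards and mixing. The experiment in [1] has absorbing states and signed rewards, so it motivates our question but is not explained by our theorems. It remains open whether the factor $\kappa^2$ is necessary, and whether the worst ratio has a closed form, up to constants, for every concave $g$.

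## Appendix A Submodular DRMs

**Proof (Theorem 4).** Let $w=-g''$ and $\Psi(s,a)=w(s)a^2$. If $1/w$ is concave, then $\Psi$ is jointly convex, because $a^2/x$ is convex in $(x,a)$ and non-increasing in $x>0$. Convexity extends to $s\in[0,1]$ by continuity. Conversely, midpoint convexity of $\Psi$ at the points $(s,1/w(s))$ and $(s',1/w(s'))$ gives midpoint concavity of $1/w$, and hence concavity.

Write $\bar F_Z$ for the tail of $Z$. For $X$ independent of $Z$, define
$$\Delta_X(Z)=\rho_g(Z+X)-\rho_g(Z)-\mathbb EX=\int_{\mathbb R}\Big[g\big(\mathbb E\bar F_Z(y-X)\big)-\mathbb E\,g\big(\bar F_Z(y-X)\big)\Big]dy .$$
This is invariant under translation of $Z$, so the sign of $Z$ plays no role. Submodularity says that $\Delta_X(Z+Y)\le\Delta_X(Z)$.

*Sufficiency.* Move $\bar F_Z$ along a segment of tail functions with direction $H$. The second derivative of the integrand is
$$\mathbb E\,\Psi\big(\bar F_Z(y-X),H(y-X)\big)-\Psi\big(\mathbb E\bar F_Z(y-X),\mathbb EH(y-X)\big)\ge0 .$$
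So $\Delta_X$ is convex in the law of $Z$. The law of $Z+Y$ is a mixture of translates of that law. This proves submodularity for finitely supported $Y$, and uniform approximation extends it to bounded $Y$.

*Necessity.* Let $X$ be uniform on $\{0,\delta\}$. Suppose that the law of $Z$ consists of finitely many atoms $z$, of masses $p_z$, and a bounded density with compact support. The integrand is $O(\delta^2)$ unless $(y-\delta,y]$ contains an atom. Thus
$$\lim_{\delta\downarrow0}\frac{\Delta_X(Z)}\delta=\sum_z\Big[g\big(\bar F_Z(z)+\tfrac{p_z}2\big)-\tfrac12g\big(\bar F_Z(z)\big)-\tfrac12g\big(\bar F_Z(z)+p_z\big)\Big]. \tag{10}$$

Fix $1>s>s'>0$, $a,a'>0$ and $n\in\mathbb N$. For integers $i$, define
$$x_i=(s_i,a_i)=\begin{cases}\big(s,\ a(1+i/n)^+\big),&i\le0,\\ \big(s',\ a'(1-(i-1)/n)^+\big),&i\ge1.\end{cases}$$
Give $Z$ an atom of mass $\zeta a_i$ at each $i$. Spread the remaining mass uniformly on $(-n-3,-n-2)$, $(0,1)$ and $(n+3,n+4)$, in proportions $1-s$, $s-s'$ and $s'$. Let $Y$ be uniform on $\{0,1\}$.

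As $\zeta\to0$, the limit (10) equals $\frac{\zeta^2}8\sum_i\Psi(x_i)+o(\zeta^2)$ for $Z$. For $Z+Y$ it equals $\frac{\zeta^2}8\sum_i\Psi\big(\frac{x_{i-1}+x_i}2\big)+o(\zeta^2)$. Submodularity therefore implies
$$\sum_i\Big[\tfrac12\Psi(x_{i-1})+\tfrac12\Psi(x_i)-\Psi\big(\tfrac{x_{i-1}+x_i}2\big)\Big]\ge0 .$$
Each term with $i\ne1$ equals $w(s_i)(a_i-a_{i-1})^2/4$, and these terms sum to $O(1/n)$. Letting $n\to\infty$ leaves midpoint convexity of $\Psi$ at $(s,a)$ and $(s',a')$. Hence $1/w$ is concave.

*The factor two.* When $\ell=\kappa=1$ and $\eta=0$, the rewards of a Markov policy are independent across stages. In Lemma 1 we then have $Z_t=R-X_t$, and $V_t$ has the law of $Y_t$. Take the $V_t$ independent of one another and of the episode. Following [11], monotonicity and submodularity give
$$\rho_g^*\le\rho_g\Big(R+\sum_tV_t\Big)\le\rho_g(R)+\sum_t\big[\rho_g(Z_t+V_t)-\rho_g(R)\big]+\sum_te_t(g).$$
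The first sum is at most $\mathcal G_g(\theta)$, by concavity of $g$, (3) and Lemma 1(b). The second is at most $\rho_g(R)$, by Lemma 2. ∎
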